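# EASY MEMORIZATION MAKES OVERFITTING BENIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Large models fit random labels with little effort, and many of them predict well after fitting noisy labels exactly. The first fact is usually read as an obstacle to explaining the second, and existing explanations depend on special data distributions.

We prove that the first fact implies the second. For every linear model and every data set, the test error caused by interpolating label noise is at most the rate at which the training time on random labels grows with the logarithm of the sample size. A model that fits $N$ random labels in $o(\log N)$ epochs therefore overfits benignly at almost every scale of sample size below $N$. The threshold $\log N$ is sharp.

We extend this principle to maximum-margin classifiers and to mean-field networks that learn features. It also shows that infinitely wide ReLU networks of any depth overfit benignly, at almost every scale, on any data without near duplicates.

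## 1 INTRODUCTION

A model with more parameters than examples can usually be driven to zero training error, even when some labels are wrong. Sometimes this costs nothing at test time, and the overfitting is called *benign*. Sometimes it is ruinous. Which property of the model and the data decides?

Zhang et al. (2017) brought this question into focus with a randomization test. They retrained image classifiers on random labels and found that the networks still fit the data, in only a few times as many steps. They concluded that easy optimization and good generalization have separate causes. They also observed that kernel interpolation generalizes without a regularizer, and that the norm of the solution does not predict how well.

The theory developed since then answers the question for particular distributions, such as Gaussian features, uniform points on a sphere, or mixtures of a few clusters. Its hypotheses are hard to verify on real data, and the randomization test plays no part in them.

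### 1.1 OUR CONTRIBUTIONS

We show that the outcome of the randomization test can replace the distributional hypotheses.

**Training time controls overfitting.** Let $\tau_n$ be the number of epochs that stochastic gradient descent (SGD) needs to fit $n$ random labels, measured as the area under its learning curve. For any linear model, including any kernel method or linearized network, we prove:

*The test error caused by fitting noise is at most the growth of $\tau_n$ per unit of $\log n$.*

Summing over $n$ gives a budget. If the full data set can be memorized in $\tau$ epochs, then the total harm from noise, over all scales of sample size, is at most $\tau$. We also prove a lower bound on the harm, and show that the budget is sharp.

**Learning without regularization.** Adding a learnable signal gives guarantees for least squares and for the maximum-margin classifier. The inputs are arbitrary, and the noise level may vary from one input to another.

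**Wide ReLU networks.** We bound $\tau$ for the neural tangent kernel of any depth using only nearest-neighbor distances. The consequence is:

*On data without near duplicates, wide ReLU networks overfit benignly at almost every scale of sample size.*

**Networks that learn features.** We then study a mean-field network that learns targets beyond the reach of its kernel. Its prediction splits into the target plus a kernel interpolant of pure noise. The same budget therefore makes it benign.

### 1.2 RELATED WORK

Bartlett et al. (2020) characterized benign overfitting for features with independent sub-Gaussian components. Koehler et al. (2021) treated general norms under Gaussian features. Barzilai & Shamir (2026) and Adamczak et al. (2026) go beyond Gaussian designs, under other conditions on the feature distribution. Results for kernels assume product or spherical inputs (Liang et al., 2020; Ghorbani et al., 2021), or spectral conditions together with regular eigenfunctions (Mei et al., 2022; Barzilai & Shamir, 2024). In fixed dimension, standard kernels are inconsistent (Rakhlin & Zhai, 2019), although adding a narrow spike repairs them (Haas et al., 2023). Results for nonlinear networks mostly concern specific data models in very high dimension (Frei et al., 2022; Cao et al., 2022; Kornowski et al., 2023). We know of no earlier proof of benign overfitting for a standard kernel or network on arbitrary separated inputs.

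The closest argument is that of Liang & Recht (2023). They use identity (4) below to bound the cumulative error of an interpolant by its squared norm, on any data. Arora et al. (2019) use the same norm as a complexity measure. With noise variance $\sigma^2$, the squared norm is about $n\sigma^2\tau_n$, so these bounds do not vanish. We use exchangeability to subtract the unavoidable part of the error exactly. This replaces $\tau_n$ by its rate of growth.

Holzmüller (2021) proved a general lower bound on the noise error in terms of the number of features. The trace of the inverse Gram matrix appears in generalized cross-validation and in the risk estimator of Jacot et al. (2020). Mallinar et al. (2022) sorted kernels into benign, tempered and catastrophic under a Gaussian ansatz. Section 2.2 gives a counterpart that needs no ansatz.

Our classification proof builds on two ideas known in special models. One is that the maximum-margin solution can coincide with the least-squares interpolant (Hsu et al., 2021). The other is that it implicitly minimizes a squared hinge loss (Shamir, 2022). Section 5 proves an instance of the "simple plus spiky" decomposition proposed by Bartlett et al. (2021).

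## 2 THE COST OF FITTING RANDOM LABELS

Fix any $N$ inputs and a feature map $\phi$ into a Hilbert space, with $\|\phi(x)\|\le1$. A predictor has the form $f(x)=\langle f,\phi(x)\rangle$. We assume that the $N\times N$ Gram matrix $K$ is invertible, which says that the model can fit every labeling.

List the inputs in uniformly random order as $x_1,\dots,x_N$. We train on the first $n$ and test on $x_{n+1}$. Expectations are over the order and any label noise. For independent draws from a distribution, condition on the unordered sample. The error at $x_{n+1}$ is then the usual test error.

Let $H_n$ be the inverse Gram matrix of $x_1,\dots,x_n$. For labels $u$, let $I_nu$ be the minimum-norm interpolant of the first $n$, so that $\|I_nu\|^2=u^TH_nu$. Put

$$h_n=(H_n)_{11},\qquad \tau_n=\mathbb E h_n=\tfrac1n\mathbb E\operatorname{tr}H_n,\qquad \tau=\tau_N,\qquad \tau_*=\max_i(K^{-1})_{ii}.$$

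The number $h_n$ is the cost of memorizing one example: the squared norm needed to give $x_1$ label one and the others label zero. It equals the inverse squared distance from $\phi(x_1)$ to the span of the other features. Hence $1\le h_1\le h_2\le\cdots$.

These costs are training times. The SGD step $f\leftarrow f+(y_i-f(x_i))\phi(x_i)$ decreases $\|f-I_ny\|^2$ by $(2-\|\phi(x_i)\|^2)(y_i-f(x_i))^2$. Start from zero and visit each example once per epoch. The residuals are square summable and the iterates stay in the span of the features, so the iterates converge to $I_ny$. The sum of all squared losses therefore lies between $\frac12\|I_ny\|^2$ and $\|I_ny\|^2$.

For random $\pm1$ labels, it follows that the expected area under the learning curve, with time in epochs, lies between $\tau_n/2$ and $\tau_n$. It equals $\tau_n$ when the features have unit norm.

Throughout, $c$ and $C$ are positive constants, absolute unless stated otherwise.

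### 2.1 TRAINING TIME AND TEST ERROR

Write $I_nu(x_{n+1})=\sum_{j\le n}\ell_ju_j$, and set

$$V_n=\sum_{j\le n}\ell_j^2,\qquad c_n=(H_{n+1})_{n+1,n+1}.$$

Thus $V_n$ is the squared test error caused by interpolating noise of unit variance, and $c_n$ is the cost of memorizing the test point.

**Theorem 1.** *For every data set and every $1\le n<N$,*

$$\mathbb E[c_nV_n]=n(\tau_{n+1}-\tau_n),\tag{1}$$

$$n\,\mathbb E\,\frac{h_{n+1}-h_n}{h_{n+1}}\ \le\ \mathbb EV_n\ \le\ n\,\mathbb E\,[h_{n+1}-h_n].\tag{2}$$

*In particular,*

$$\sum_{n<N}\frac{\mathbb EV_n}{n}\le\tau-1 .$$

*Proof.* Block inversion gives

$$H_{n+1}=\begin{pmatrix}H_n&0\\0&0\end{pmatrix}+c_n\begin{pmatrix}-\ell\\1\end{pmatrix}\begin{pmatrix}-\ell\\1\end{pmatrix}^{T}.\tag{3}$$

So $\operatorname{tr}H_{n+1}=\operatorname{tr}H_n+c_n+c_nV_n$. The order is random, so $\mathbb Ec_n=\tau_{n+1}$. Taking expectations yields

$$(n+1)\tau_{n+1}=n\tau_n+\tau_{n+1}+\mathbb E[c_nV_n],$$

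which is (1). Since $c_n\ge1$, the upper bound in (2) follows. After division by $n$ it telescopes, and $\tau_1\ge1$.

For the lower bound, let $a=(H_{n+1})_{1,n+1}=-c_n\ell_1$. Then $\mathbb EV_n=n\mathbb E[a^2/c_n^2]$. Exchanging $x_1$ and $x_{n+1}$ shows that this also equals $n\mathbb E[a^2/h_{n+1}^2]$. The mean of the two expressions is at least $n\mathbb E[a^2/(c_nh_{n+1})]$. Finally, (3) gives $a^2/c_n=h_{n+1}-h_n$. □

### 2.2 IMPLICATIONS

We average over sample sizes on a logarithmic scale. Fix $M\ge2$ and put

$$L=\sum_{M\le n\le N/2-1}\frac1n,\qquad \operatorname{Avg}a_n=\frac1L\sum_{M\le n\le N/2-1}\frac{a_n}{n}.$$

We always assume $L\ge1$. For $M=\lceil\sqrt N\rceil$ we have $L\sim\frac12\log N$.

**A sharp threshold.** Theorem 1 gives $\operatorname{Avg}\mathbb EV_n\le\tau/L$. If $\tau=o(L)$, the noise error vanishes outside a vanishing fraction of scales. No weaker condition on $\tau$ makes the average vanish.

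**Proposition 1.** *Let $N=bM$ with $b\ge6$ even, and let $T\ge1$. Some data set has $T/2\le\tau\le2T$ and $\mathbb EV_n\ge cT$ for all $M\le n\le2M$. In particular, $\operatorname{Avg}\mathbb EV_n\ge c\tau/L$.*

The case $T=1$ shows that exceptional sample sizes must be allowed. Such peaks are known as multiple descent (Liang et al., 2020). Theorem 1 bounds the total area under all of them.

**Benign, tempered and catastrophic overfitting.** Dividing (1) by $\mathbb Ec_n$ gives

$$\frac{\mathbb E[c_nV_n]}{\mathbb Ec_n}=\frac{n(\tau_{n+1}-\tau_n)}{\tau_{n+1}}.$$

The left side is the noise error, with test points weighted by their cost. The right side is the local growth exponent of the training time. In this weighted sense, overfitting is benign, tempered or catastrophic exactly as the exponent tends to zero, stays of constant order, or diverges.

The weights matter when some inputs are much more expensive than others, as in Proposition 1. Equalizing the expected costs removes this obstacle and reduces the budget from $\tau$ to $\log\tau$.

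**Theorem 2.** *For each $n$ there are numbers $s_n(x)>0$, determined by the $N$ unlabeled inputs, such that the noise error $V_n'$ of the features $s_n(x)\phi(x)$ satisfies*

$$\sum_{n<N}\frac{\mathbb E\min\{1,V_n'\}}{n}\le6\log\tau .$$

A training time of $N^\gamma$ thus gives an average truncated noise error of $O(\gamma)$ after rescaling, for $M=\lceil\sqrt N\rceil$. The lower bound in (2) is unchanged by any rescaling. Proposition 1 and Theorem 2 are proved in Appendix A.

**The norm as a predictor of test error.** For any labels $u$, (3) gives

$$\|I_{n+1}u\|^2-\|I_nu\|^2=c_n\big(u_{n+1}-I_nu(x_{n+1})\big)^2.\tag{4}$$

The cost-weighted test error is therefore exactly the expected cost of one more true label, divided by the cost $\tau_{n+1}$ per random label. Multiplying all features by a constant changes the norm but leaves this ratio fixed. Norms from different feature maps, such as those compared by Zhang et al., are in different units, and the randomization test supplies the conversion.

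## 3 LEARNING WITHOUT REGULARIZATION

Now let each input carry a label $y_i=m_i+\xi_i$. The mean $m_i$ is a fixed function of the input. The noise variables are centered, independent across inputs, and independent of the order. For a comparison predictor $f_0$, define

$$A(f_0)=\frac1N\sum_{i=1}^N(K^{-1})_{ii}\,\big(m_i-f_0(x_i)\big)^2 .$$

This is zero when the model contains the signal. It is always at most $\tau_*$ times the mean squared approximation error.

**Theorem 3.** *If each $\xi_i$ has variance at most $\sigma^2$, then for every $f_0$,*

$$\operatorname{Avg}\mathbb E\big(I_ny(x_{n+1})-m_{n+1}\big)^2\le\frac{\sigma^2\tau}{L}+\frac{2\|f_0\|^2}{ML}+24A(f_0).$$

The last two terms ask that the signal be approximable by a predictor of moderate norm, as guarantees for ridge regression do. The first term accounts for fitting the noise exactly. The proof is in Appendix B.

### 3.1 CORRUPTED CLASS LABELS

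For labels $y_i\in\{\pm1\}$, gradient descent on the logistic loss converges in direction to the maximum-margin classifier (Soudry et al., 2018),

$$g_n=\arg\min\{\|f\|:\ y_if(x_i)\ge1\text{ for }i\le n\}.$$

This is a nonlinear function of the labels, so the error no longer splits into signal and noise. Let $\mathcal E_n$ be the probability that $g_n$ misclassifies $(x_{n+1},y_{n+1})$, minus that probability for the Bayes classifier $\operatorname{sign}m$.

**Theorem 4.** *For every data set, all label probabilities, and every $f_0$,*

$$\operatorname{Avg}\mathcal E_n\le C\left(\frac{\tau_*\log(e\tau)\log(e+L)}{L}+\frac{\|f_0\|^2}{M}+A(f_0)\right)^{1/2}.$$

The noise rate need not be small. Suppose each clean label is replaced by a random sign with probability $p<1$. The error against the clean labels is then $\mathcal E_n/(1-p)$. When the bound vanishes, the classifier fits every corrupted label and still predicts the clean ones. The proof is in Appendix C.

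## 4 WIDE RELU NETWORKS

In the infinite-width limit of Jacot et al. (2018), a fully connected ReLU network is a linear model whose kernel is the neural tangent kernel. We normalize this kernel to have unit diagonal. The inputs are unit vectors in any dimension. Let $r_i$ be the distance from $x_i$ to the nearest point $\pm x_j$ with $j\ne i$, and assume $r_i>0$.

**Theorem 5.** *For the neural tangent kernel with any number of hidden layers,*

$$\tau\le C\sqrt{\log N}\cdot\frac1N\sum_i\frac1{r_i},\qquad \tau_*\le\|K^{-1}\|\le\frac{C\sqrt{\log N}}{\min_ir_i},$$

*where $C$ depends only on the depth. Moreover, for every $\rho>0$,*

$$\operatorname{Avg}\mathbb E\min\{1,V_n\}\le\Pr\Big(\min_{j\le M}\|x_{M+1}-x_j\|>\rho\Big)+\frac{C\rho\,\tau}{L}.$$

The proof is in Appendix D. On separated data, memorization takes $O(\sqrt{\log N})$ epochs, which is below the threshold $\log N$. Substituting into Theorems 3 and 4 gives the following.

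**Corollary 1.** *Fix the depth, $\sigma$ and $r>0$, and let $M=\lceil\sqrt N\rceil$. Suppose all $r_i\ge r$. Suppose some $f_0$ with $\|f_0\|^2\le N^{1/4}$ approximates $m$ with mean squared error at most $1/\log N$. Then*

$$\operatorname{Avg}\mathbb E\big(I_ny(x_{n+1})-m_{n+1}\big)^2=O\Big(\frac1{\sqrt{\log N}}\Big),$$

*and for binary labels*

$$\operatorname{Avg}\mathcal E_n=O\Big(\frac{\log\log N}{(\log N)^{1/4}}\Big).$$

The dimension does not appear. The sample size may be smaller than the dimension or exponential in it, and the inputs may have any dependence or cluster structure.

The last bound of Theorem 5 needs no absolute separation. Suppose the nearest-neighbor distances stay within a constant factor of one value as the sample grows from $M$ to $N$. The average truncated noise error is then $O(\sqrt{\log N}/L)$, however small that value is.

## 5 BEYOND LINEAR MODELS: NETWORKS THAT LEARN FEATURES

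Consider units $\psi_\theta(x)\in[-1,1]$, each of which may be a neuron or a whole deep network. Let $\pi$ be a distribution of weights with $\int\psi_\theta(x)\,d\pi=0$ for all $x$. A mean-field network with output scale $\alpha$ is

$$f_\mu(x)=\alpha\int\psi_\theta(x)\,d\mu(\theta),$$

where $\mu$ is a probability distribution.

For smooth units and Gaussian $\pi$, noisy gradient descent with weight decay converges to the minimizer of the training loss plus $\lambda\,\mathrm{KL}(\mu\|\pi)$ (Chizat, 2022; Nitanda et al., 2022). We study the interpolating endpoint $\lambda\to0$:

$$\hat\mu_n=\arg\min\{\mathrm{KL}(\mu\|\pi):\ f_\mu(x_i)=y_i\text{ for }i\le n\},\qquad \hat f_n=f_{\hat\mu_n}.$$

Set $\hat f_n=0$ if no interpolant has finite divergence. The quantities $K$, $I_n$ and $\tau$ now refer to the features $\phi(x)=(\theta\mapsto\psi_\theta(x))$ in $L^2(\pi)$.

**Theorem 6.** *Fix $0<\beta<1/4$ and let $\alpha=n^{1/2+\beta}$. Suppose $|\xi_i|\le1$ and $m=B\int\psi_\theta\,d\nu$ for some $B>0$ and some distribution $\nu$, with*

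$$B\big(1+\mathrm{KL}(\nu\|\pi)\big)\le n^{1/2-2\beta},\qquad\|K^{-1}\|\le n^{\beta/4}.$$

*For $n_0(\beta)\le n\le N/2$, the network interpolates with probability at least $1-1/n$, and*

$$\mathbb E\min\big\{1,\ |\hat f_n-m-I_n\xi|(x_{n+1})\big\}\le n^{-\beta/5}.$$

*If $M\ge n_0(\beta)$ and the hypotheses hold at $n=M$, then*

$$\operatorname{Avg}\mathbb E\min\big\{1,|\hat f_n-m|(x_{n+1})\big\}\le\sqrt{\tau/L}+M^{-\beta/5}.$$

The kernel norm of the target does not appear. The kernel only determines what happens to the noise. Here is a two-layer example.

**Corollary 2.** *Fix $r>0$, and let the inputs be unit vectors with all $r_i\ge r$. Take $\psi_w(x)=\operatorname{erf}\langle w,x\rangle$, $\alpha=n^{5/8}$, and $\pi=\mathcal N(0,s^2I)$ with $s^2\ge4\log(2N)/r^2$. Suppose $|\xi_i|\le1$ and*

$$m(x)=\sum_ja_j\operatorname{erf}\langle w_j,x\rangle,\qquad\Big(\sum_j|a_j|\Big)\Big(1+2\max_j\|w_j\|^2\Big)\le N^{1/8}.$$

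*Then, with $M=\lceil\sqrt N\rceil$,*

$$\operatorname{Avg}\mathbb E\min\{1,|\hat f_n-m|(x_{n+1})\}=O\big((\log N)^{-1/4}\big).$$

In dimension $d$, a neuron with $\|w\|=\sqrt d$ is thus learned from polynomially many noisy examples. On the uniform sphere, a rotation-invariant kernel with polynomially many examples learns only a bounded-degree polynomial approximation of this neuron (Ghorbani et al., 2021). Theorem 6 and Corollary 2 are proved in Appendix E.

## 6 CONCLUSION

The time needed to fit random labels bounds the harm done by fitting noise. Noise that spreads from a training point to new inputs makes those inputs more expensive to memorize. If memorization stays cheap as the data set grows, this can happen at only a few scales. For the models studied here, easy optimization and benign overfitting have a common cause.

Our theorems cover linear models and two infinite-width limits. They do not cover the finite convolutional networks trained by Zhang et al., and Theorem 6 concerns the endpoint of training, not the time to reach it. The averaged bounds decay logarithmically, so they are not numerically small at benchmark sizes. Identity (1), however, is exact at every size, and both of its sides can be computed without labels.

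## A PROOFS OF PROPOSITION 1 AND THEOREM 2

*Proof of Proposition 1.* Divide the inputs into $M$ clusters of size $b$. Assign orthonormal vectors $e_x$ to the inputs and $e_G$ to the clusters. Let $\phi(x)=(e_x+e_G)/\sqrt2$ for $x\in G$. The Gram matrix dominates $I/2$, so every cost lies in $[1,2]$.

Now multiply the features of half of each cluster by $T^{-1/2}$. This multiplies their costs by $T$ and leaves the other costs unchanged. Hence $T/2\le\tau\le2T$.

For $M\le n\le2M$, the test point's cluster contains exactly one training point with probability at least

$$(b-1)\frac nN\Big(1-\frac4b\Big)^{b-2}\ge c.$$

Given this event, with probability at least $1/4$ that training point was rescaled and the test point was not. Its weight is then $\ell_j=\sqrt T/2$, so $V_n=T/4$. □

*Proof of Theorem 2.* Put

$$t_n(x)=\mathbb E[h_n\mid x_1=x],\qquad\gamma_n(x)=n\Big(1-\frac{t_n(x)}{t_{n+1}(x)}\Big),\qquad s_n=\sqrt{t_{n+1}}.$$

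Rescaling replaces $\ell_j$ by $\ell_js_n(x_{n+1})/s_n(x_j)$. Let $Z=c_n/t_{n+1}(x_{n+1})$. By (3),

$$ZV_n'=\sum_{j\le n}\frac{(H_{n+1})_{jj}-(H_n)_{jj}}{t_{n+1}(x_j)},\qquad\text{so}\qquad\mathbb E[ZV_n']=\mathbb E\gamma_n(x_1).$$

We next show that $Z$ is close to one. Condition on $x_{n+1}=x$. Then $c_n=h(S)$ is an increasing function of the training set $S$, which is a uniform $n$-subset of the other $N-1$ inputs. If $n=N-1$ it is constant. Otherwise, let $S'$ be obtained by exchanging a random member of $S$ with a random nonmember. This chain has spectral gap $\frac{N-1}{n(N-1-n)}\ge\frac1n$ (Diaconis & Shahshahani, 1987). Therefore

$$\operatorname{Var}\sqrt{h(S)}\le\frac n2\,\mathbb E|h(S)-h(S')|\le\frac n2\,\mathbb E\big[h(S)+h(S')-2h(S\cap S')\big]=n\big(t_{n+1}(x)-t_n(x)\big).$$

Given $x$, we thus have $\mathbb EZ=1$ and $\operatorname{Var}\sqrt Z\le\gamma_n(x)$. It follows that

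$$\mathbb E(1-\sqrt Z)^2=2(1-\mathbb E\sqrt Z)\le2\operatorname{Var}\sqrt Z\le2\gamma_n(x).$$

Since $1\le2Z+2(1-\sqrt Z)^2$, we obtain

$$\mathbb E\min\{1,V_n'\}\le2\mathbb E[ZV_n']+2\mathbb E(1-\sqrt Z)^2\le6\,\mathbb E\gamma_n(x_1).$$

Finally, $\gamma_n/n\le\log(t_{n+1}/t_n)$ and $t_1\ge1$. Sum over $n$ and use $\mathbb E\log t_N(x_1)\le\log\tau$. □

## B PROOF OF THEOREM 3

For fixed labels $u$ attached to the inputs, let $J_n(u)=\mathbb E\|I_nu\|^2$. This is nondecreasing in $n$. The next lemma says that on a random subsample, no labeling is much more expensive than a random one.

**Lemma 1.** *For $n\le N/2$, we have $J_n(u)\le\frac{4n}N\sum_i(K^{-1})_{ii}u_i^2$.*

*Proof.* Select each input independently with probability $p=n/N\le1/2$. Put $z_i=u_i$ on selected inputs and $z_i=-pu_i/(1-p)$ on the others. The $z_i$ are independent and centered, so

$$\mathbb E\,z^TK^{-1}z=\frac p{1-p}\sum_i(K^{-1})_{ii}u_i^2.$$

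The interpolant of $z$ fits $u$ on the selected inputs. A binomial variable with integer mean has that mean as its median, so at least $n$ inputs are selected with probability at least $1/2$. The left side is therefore at least $J_n(u)/2$. □

*Proof of Theorem 3.* Let $\zeta=m-f_0$ and $A=A(f_0)$. Averaging over the noise bounds the squared error by

$$\sigma^2V_n+2(I_nf_0-f_0)^2(x_{n+1})+2(I_n\zeta-\zeta)^2(x_{n+1}).$$

Theorem 1 bounds the average of the first term by $\sigma^2\tau/L$. By (4) and $c_n\ge1$,

$$\mathbb E(I_nu-u)^2(x_{n+1})\le J_{n+1}(u)-J_n(u).$$

As $J_n(f_0)\le\|f_0\|^2$, the second term averages to at most $2\|f_0\|^2/(ML)$.

Lemma 1 gives $J_n(\zeta)\le4nA$. With $T=\lfloor N/2\rfloor-1$, summation by parts yields

$$\sum_{n=M}^T\frac{J_{n+1}(\zeta)-J_n(\zeta)}n\le\frac{J_{T+1}(\zeta)}T+\sum_{n=M+1}^T\frac{J_n(\zeta)}{n(n-1)}\le8A+4AL.$$

Since $L\ge1$, the third term averages to at most $24A$. □

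## C PROOF OF THEOREM 4

We first record a standard symmetrization bound. The $\epsilon_i$ are independent random signs.

**Lemma 2.** *Let $2n\le N$. Fix a class $\mathcal G$, a penalty $\Omega\ge0$ on it, and a loss that is 1-Lipschitz in the prediction. If $g\in\mathcal G$ is computed from the first $n$ labeled examples and has zero loss on them, then*

$$\mathbb E\operatorname{loss}(g(x_{n+1}),y_{n+1})\le2\,\mathbb E\,\Omega(g)+2\,\mathbb E\sup_{f\in\mathcal G}\Big[\frac1n\sum_{i\le n}\epsilon_if(x_i)-\Omega(f)\Big].$$

*Proof.* Write $l_i(f)$ for the loss on example $i$. The labeled examples are exchangeable, so the left side is at most

$$2\,\mathbb E\,\Omega(g)+\mathbb E\sup_f\Big[\frac1n\sum_{i\le n}\big(l_{n+i}(f)-l_i(f)\big)-2\Omega(f)\Big].$$

Exchanging examples $i$ and $n+i$ at random inserts the signs $\epsilon_i$. Split the supremum into two equally distributed halves. The contraction inequality with an arbitrary offset (Meir & Zhang, 2003) states that replacing each 1-Lipschitz function of $f(x_i)$ by $f(x_i)$ cannot decrease the expected supremum. □

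The main step compares the maximum-margin classifier with the interpolant. Let $H=H_n$, let $D$ be its diagonal, and put

$$R=D^{-1/2}HD^{-1/2},\qquad S_n=\|R-I\|_F^2,\qquad\omega(t)=t\log(e+1/t).$$

The function $\omega$ is increasing and concave, with $\omega(0)=0$.

**Lemma 3.** *Conditionally on the order of the inputs,*

$$\mathbb E\|g_n-I_ny\|^2\le2m^THm+C\tau_*\,n\,\omega(S_n/n).$$

*Proof.* Let $z$ be the vector of training values of $g_n-I_ny$. Then $y_iz_i\ge0$. The classifier $g_n$ is the point of least norm in a convex set containing $I_ny$, and it lies in the span of the training features. Hence

$$\|g_n-I_ny\|^2\le\|I_ny\|^2-\|g_n\|^2=-2y^THz-z^THz\le2m^THm+\Gamma,$$

where $\Gamma=-2\xi^THz-\frac12z^THz$.

Let $U$ be the span of the eigenvectors of $R$ with eigenvalues outside $[\frac12,\frac32]$. Its dimension $k$ is at most $4S_n$, and the trace of $R$ on $U$ is at most $6S_n$. Put $\eta=D^{1/2}\xi$, which has covariance at most $\tau_*I$, and let $\eta_U$ be its projection on $U$.

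Write $D^{1/2}z=a+b$ with $a\in U$ and $b\perp U$. Using $b^TRb\ge\frac12\|b\|^2$ and completing squares gives

$$\Gamma\le2\eta_U^TR\eta_U+8\|(R-I)\eta\|^2+\Gamma',\qquad\Gamma'=-2\eta^Tb-\tfrac18\|b\|^2.$$

The first two terms have total expectation at most $20\tau_*S_n$.

To bound $\Gamma'$, put $t=m+\frac18D^{-1/2}a$. Then

$$\Gamma'=8\|\eta\|^2-8\|\eta+b/8\|^2=8\sum_iD_{ii}\big[\xi_i^2-(y_i+z_i/8-t_i)^2\big].$$

Clipping to $[-1,1]$ is a contraction, and it maps $y_i+z_i/8$ to $y_i$. Let $\bar t$ be the clipped version of $t$. Then $\Gamma'\le Y(\bar t)$, where

$$Y(v)=8\sum_iD_{ii}\big[\xi_i^2-(y_i-v_i)^2\big]=8\sum_iD_{ii}\big[2\xi_i(v_i-m_i)-(v_i-m_i)^2\big].$$

Each $\xi_i$ lies in an interval of length two. For fixed $v$, Hoeffding's lemma therefore gives $\mathbb E\exp(Y(v)/(16\tau_*))\le1$.

The vector $t$ lies in a $k$-dimensional affine space that does not depend on the noise. If $k=0$, then $Y(\bar t)=0$. Otherwise, round $\bar t$ down to multiples of $1/q$, where $q=\lceil n/k\rceil$. This changes $Y$ by at most $32\tau_*k$.

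The rounded vector is determined by $2qn$ affine threshold tests on $\mathbb R^k$. By Sauer's lemma it takes at most $(2eqn/k)^k$ values. The exponential moment bound, summed over these values, yields

$$\mathbb E\Gamma'\le32\tau_*k+16\tau_*k\log\frac{4en^2}{k^2}\le C\tau_*n\,\omega(k/n)\le4C\tau_*n\,\omega(S_n/n).\qquad\square$$

*Proof of Theorem 4.* Let $\Delta_n=g_n-I_ny$. By (3), $R_{1n}^2=1-h_{n-1}/h_n\le\log(h_n/h_{n-1})$. Exchangeability gives $\mathbb ES_n=n(n-1)\mathbb ER_{1n}^2$. Therefore

$$\operatorname{Avg}\frac{\mathbb ES_n}n\le\frac{\mathbb E\log h_N}L\le\frac{\log\tau}L.$$

Lemma 1 gives $\mathbb E\,m^TH_nm\le2\|f_0\|^2+8nA(f_0)$. Lemma 3 and Jensen's inequality now imply

$$\operatorname{Avg}\frac{\mathbb E\|\Delta_n\|^2}n\le C\Big(\frac{\tau_*\log(e\tau)\log(e+L)}L+\frac{\|f_0\|^2}M+A(f_0)\Big).\tag{5}$$

The function $\Delta_n$ has zero training loss for the loss $(-y\Delta)_+$. Apply Lemma 2 with $\Omega(f)=\lambda\|f\|^2$. The expected supremum is at most $1/(4\lambda n)$. Optimizing $\lambda$ gives

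$$\mathbb E\big(-y_{n+1}\Delta_n(x_{n+1})\big)_+\le2\sqrt{\mathbb E\|\Delta_n\|^2/n}.$$

Let $s$ be the Bayes label of the test point, and evaluate all functions there. If $sg_n>0$, the conditional excess error is zero. Otherwise it is at most

$$|m|\le s(m-g_n)\le|m-I_ny|+(-s\Delta_n)_+.$$

Given the order and the training labels, $y_{n+1}=s$ with probability at least $1/2$. Thus

$$\mathcal E_n\le\mathbb E|m-I_ny|(x_{n+1})+4\sqrt{\mathbb E\|\Delta_n\|^2/n}.$$

Average over $n$, and apply Jensen's inequality, (5), and Theorem 3 with $\sigma=1$. □

## D PROOF OF THEOREM 5

High powers of a correlation matrix are nearly diagonal. This is a familiar way to bound Gram matrices; see Panigrahi et al. (2020).

**Lemma 4.** *Consider a kernel $\sum_ja_j\langle x,x'\rangle^j$ on unit vectors, with $a_j\ge0$. Put $T(q)=\sum_{j\ge q}a_j$ and $q_i=\lceil2\log(2N)/r_i^2\rceil$. Then*

$$\operatorname{tr}K^{-1}\le\sum_i\frac4{T(q_i)},\qquad\|K^{-1}\|\le\frac2{T(\max_iq_i)}.$$

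*Proof.* Let $f_i(x)=T(q_i)^{-1}\sum_{j\ge q_i}a_j\langle x_i,x\rangle^j$. Then $f_i(x_i)=1$ and $\|f_i\|^2\le1/T(q_i)$. At every other input,

$$|f_i|\le(1-r_i^2/2)^{q_i}\le\frac1{2N}.$$

So the matrix $F=(f_i(x_l))_{l,i}$ satisfies $\|F-I\|\le1/2$.

The function $\sum_i(F^{-1}u)_if_i$ interpolates $u$. If $G$ is the Gram matrix of the $f_i$, it follows that $K^{-1}\preceq F^{-T}GF^{-1}$. Hence $\operatorname{tr}K^{-1}\le4\operatorname{tr}G$.

For the second claim, use the common degree $q=\max_iq_i$. Then $F$ is symmetric, and $K\succeq T(q)F\succeq\frac12T(q)I$. □

*Proof of Theorem 5.* Let

$$\kappa_0(t)=\frac12+\frac{\arcsin t}\pi,\qquad\kappa_1(t)=\frac1\pi+\int_0^t\kappa_0 .$$

With $l$ hidden layers, the normalized kernel is $k=\Theta_l/(l+1)$, where $\Theta_0(t)=\Sigma_0(t)=t$ and

$$\Sigma_l=\kappa_1\circ\Sigma_{l-1},\qquad\Theta_l=\Theta_{l-1}\cdot(\kappa_0\circ\Sigma_{l-1})+\Sigma_l .$$

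All these functions have nonnegative Taylor coefficients, and $\kappa_0\circ\Sigma_{l-1}$ has constant term at least $1/2$. The coefficients of $\Theta_l$ therefore dominate those of $2^{1-l}t\kappa_0(t)$.

The coefficient of $t^j$ in $\arcsin t$ is at least $cj^{-3/2}$ for odd $j$. Thus $T(q)\ge c_l/\sqrt q$. Since $r_i^2\le2$, we have $q_i\le4\log(2N)/r_i^2$. Lemma 4 gives the first two bounds.

The function $\kappa_1$ is 1-Lipschitz with $\kappa_1(1)=1$, and $1-\kappa_0(t)\le\sqrt{1-t}$. Induction on $l$ gives $1-k(t)\le C\sqrt{1-t}$, so

$$\|\phi(x)-\phi(x')\|^2\le C\|x-x'\|.$$

Let $n\ge M$. If $x_{n+1}$ is within $\rho$ of one of $x_1,\dots,x_M$, then $1/c_n\le C\rho$, and so $V_n\le C\rho\,c_nV_n$. The opposite event has the same probability for every $n\ge M$. Averaging (1) finishes the proof. □

## E PROOF OF THEOREM 6

We use three standard facts about relative entropy.

- For bounded $u$, we have $\mathrm{KL}(\mu\|\pi)\ge\int u\,d\mu-\log\int e^u\,d\pi$.
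- The Hellinger distance satisfies $\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\le\mathrm{KL}(\mu\|\mu')$.
- Suppose a convex set of distributions is closed in total variation and contains some $\mu_0$ of finite divergence from $\pi$. Then it contains a minimizer $\hat\mu$, and $\mathrm{KL}(\mu_0\|\hat\mu)\le\mathrm{KL}(\mu_0\|\pi)-\mathrm{KL}(\hat\mu\|\pi)$ (Csiszár, 1975).

**Lemma 5.** *Let $\mathcal G$ consist of the functions $f_\mu-f_{\mu'}$ with $\mathrm{KL}(\mu\|\pi)\le1$, $\mathrm{KL}(\mu'\|\pi)\le1$ and $\mathrm{KL}(\mu\|\mu')\le g$. Then*

$$\mathbb E\sup_{f\in\mathcal G}\frac1n\sum_{i\le n}\epsilon_if(x_i)\le5\alpha\sqrt{g/n}.$$

*Proof.* Let $Z(\theta)=\sum_i\epsilon_i\psi_\theta(x_i)$. It is sub-Gaussian with variance proxy $n$, so $\mathbb Ee^{Z^2/4n}\le\sqrt2$. By the first fact, both $\int Z^2d\mu$ and $\int Z^2d\mu'$ are at most

$$W=4n\Big(1+\log\int e^{Z^2/4n}\,d\pi\Big),\qquad\text{and}\qquad\mathbb EW\le6n.$$

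Cauchy–Schwarz and the second fact give $\int Z\,d(\mu-\mu')\le\sqrt{4gW}$. Multiply by $\alpha/n$ and take expectations. □

*Proof of Theorem 6.* We build an interpolant that is nearly equal to $m+I_n\xi$, and show that its divergence is nearly minimal. Put $H=H_n$ and

$$u(\theta)=\frac1\alpha\sum_{i\le n}(H\xi)_i\psi_\theta(x_i),\qquad Q=\xi^TH\xi,\qquad\delta=n^{-3\beta/4}\log n.$$

By interlacing, $\|H\|\le n^{\beta/4}$, so $Q\le n^{1+\beta/4}$. We also have

$$\int u\,d\pi=0,\qquad\int u^2d\pi=\frac Q{\alpha^2},\qquad\alpha\int u\,\psi_\theta(x)\,d\pi=I_n\xi(x).$$

For fixed $\theta$, the variable $u(\theta)$ is sub-Gaussian in the noise with scale at most $\|H\|\sqrt n/\alpha\le n^{-3\beta/4}$. Similarly, $\xi^THm$ has scale at most $\|H\|B\sqrt n\le n^{1-7\beta/4}$. By Fubini's theorem and Markov's inequality, for large $n$ the event

$$\int_{|u|>\delta}e^{|u|}\,d\pi\le n^{-10},\qquad|\xi^THm|\le n^{1-\beta}\tag{6}$$

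has probability at least $1-1/n$. We work on this event.

*An interpolant.* Clip $u$ to $[-\delta,\delta]$ to obtain $\bar u$. Then $\|u-\bar u\|_{L^1(\pi)}\le n^{-10}$. Let $u'$ be $\bar u$ plus the orthogonal projection of $u-\bar u$ onto the span of $1,\phi(x_1),\dots,\phi(x_n)$. This projection is uniformly bounded by $(1+n\|H\|)n^{-10}\le n^{-8}$. The functions $u'$ and $u$ have the same inner products with that span.

With $\varepsilon=B/\alpha\le\delta$, define

$$\mu_0=(1-\varepsilon+u')\,\pi+\varepsilon\nu .$$

For large $n$ this is a probability distribution. Its network interpolates the training labels, and

$$|f_{\mu_0}-m-I_n\xi|\le n^{-6}\quad\text{everywhere.}\tag{7}$$

For $|v|\le1/2$ we have $(1+v)\log(1+v)-v\le\frac12(1+|v|)v^2$. Apply this with $v=u'/(1-\varepsilon)$ and use convexity of the divergence:

$$\mathrm{KL}(\mu_0\|\pi)\le(1+C\delta)\frac Q{2\alpha^2}+\varepsilon\,\mathrm{KL}(\nu\|\pi)+n^{-7}\le1 .$$

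In particular, $\hat\mu_n$ exists and has divergence at most one.

*A matching lower bound.* Since $\hat\mu_n$ interpolates, $\int u\,d\hat\mu_n=(Q+\xi^THm)/\alpha^2$. By (6),

$$\log\int e^u\,d\pi\le\int(e^u-1-u)\,d\pi\le(1+\delta)\frac Q{2\alpha^2}+n^{-10}.$$

The first fact now gives

$$\mathrm{KL}(\hat\mu_n\|\pi)\ge(1-\delta)\frac Q{2\alpha^2}-\frac{n^{1-\beta}}{\alpha^2}-n^{-10}.$$

By hypothesis, $\alpha^2\varepsilon\,\mathrm{KL}(\nu\|\pi)\le n^{1-\beta}$. The third fact therefore yields

$$\frac{\alpha^2}n\,\mathrm{KL}(\mu_0\|\hat\mu_n)\le Cn^{-\beta/2}\log n .$$

*The test point.* Consider the function equal to $f_{\mu_0}-\hat f_n$ on the event (6), and to zero otherwise. It is determined by the training examples and vanishes on them. It belongs to the class of Lemma 5 with $g=Cn^{1-\beta/2}\log n/\alpha^2$.

Apply Lemma 2 with $\Omega=0$ and loss $\min\{1,|\cdot|\}$. The expected test loss is at most $Cn^{-\beta/4}\sqrt{\log n}$. Adding the error in (7) and the probability that (6) fails proves the first bound for large $n$.

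The second bound follows from $\mathbb E(I_n\xi)^2(x_{n+1})\le\mathbb EV_n$, Theorem 1 and Jensen's inequality. □

*Proof of Corollary 2.* The kernel is $\frac2\pi\arcsin\big(\frac{2s^2}{1+2s^2}\langle x,x'\rangle\big)$ (Williams, 1998). Its coefficient of odd degree $j$ is at least $cj^{-3/2}e^{-j/(2s^2)}$. Let $q=\max_iq_i$, so that $q\le s^2$. Summing over $q\le j\le4q$ gives $T(q)\ge c/\sqrt q$. By Lemma 4,

$$\tau\le\|K^{-1}\|\le C\sqrt{\log N}/r.$$

For a unit vector $x$, averaging $\operatorname{erf}\langle w,x\rangle$ over $w\sim\mathcal N(\pm\sqrt{1+2s^2}\,w_j,\,s^2I)$ gives $\pm\operatorname{erf}\langle w_j,x\rangle$. This Gaussian has divergence $(1+2s^2)\|w_j\|^2/(2s^2)\le2\|w_j\|^2$ from $\pi$.

Let $B=\sum_j|a_j|$. Let $\nu$ mix these Gaussians with weights $|a_j|/B$ and the signs of the $a_j$. Then $m=B\int\psi_w\,d\nu$, and convexity gives $\mathrm{KL}(\nu\|\pi)\le2\max_j\|w_j\|^2$. For large $N$, Theorem 6 applies with $\beta=1/8$ and every $n\ge\sqrt N$. Finally, $\tau/L=O\big((\log N)^{-1/2}\big)$. □
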